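# Same-Sample LightSAM Needs More Moments of Smoothness Than Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** LightSAM is a parameter-agnostic version of Sharpness-Aware Minimization (SAM) that uses AdaGrad for both the weight perturbation and the model update. Its convergence proof assumes that every sample loss is $L$-smooth, while AdaGrad only needs a smooth mean loss. In this paper, we determine how far this assumption can be relaxed. Suppose that the stochastic gradient on $\mathbb R^d$, $d\ge2$, is Lipschitz in $p$-th mean. We prove that the AdaGrad-Norm and AdaGrad versions of LightSAM are guaranteed to converge if and only if $p>d$. Above this threshold, they converge at the rate $O(\sqrt{\ln T}/T^{1/4})$ for every perturbation radius and learning rate. At the threshold, they can start from the minimizer of a smooth convex loss and drive the loss to infinity on every sample path, with bounded gradients and arbitrarily small variance. In particular, the standard mean-square smoothness assumption is insufficient even in the plane. In high dimension, we give a failure that is insensitive to the hyper-parameters and the initialization. Finally, one clipping step restores the rate when only the mean loss is smooth.

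## I. Introduction

Optimizers that prefer flat minima are widely used to train over-parameterized models. The best known is SAM [1]. In each iteration, it draws a sample, perturbs the weights along the gradient of that sample, and descends along the gradient of the *same* sample at the perturbed weights. This sample-wise perturbation is closely tied to the generalization benefit of SAM [1], [3].

Cheng et al. [2] proposed LightSAM, which normalizes the two steps by two separate accumulators. They proved that its AdaGrad-type versions converge for any perturbation radius $\rho$ and learning rate $\eta$. For the AdaGrad-Norm version, their assumptions match those of the base optimizer [11] with one exception: every sample loss must be $L$-smooth. They describe this change as necessary, because two gradients of one sample have to be compared.

There are two reasons to expect that less would do. Firstly, the effective radius of LightSAM decays by itself under persistent noise. Secondly, variance-reduced methods also compare two gradients of one sample, and they need smoothness only in mean square [13], [14]. This leads to the question:

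<p align="center"><i>How smooth do the samples have to be for LightSAM to converge?</i></p>

We measure smoothness by the $p$-th moment of the gradient increments, so that $p=2$ is mean-square smoothness and $p=\infty$ is the assumption of [2]. The answer depends on the dimension. The results of this paper are the following.

- If $p>d$, both versions converge at the rate $O(\sqrt{\ln T}/T^{1/4})$ for all hyper-parameters (Theorem 1). This weakens the assumptions of Theorems 1 and 2 in [2], and makes their polynomial dependence on the inverse initial accumulator logarithmic.
- If $p\le d$, then for any hyper-parameters there is a problem on which the loss tends to infinity on every sample path (Theorem 2). Hence the threshold is exact, including its endpoint.
- In high dimension, one problem makes the AdaGrad-Norm version optimize a different function for nearly $d$ iterations, whatever the fixed hyper-parameters, batch size and bounded initialization are (Theorem 3).
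- Clipping the difference of the two gradients removes the need for any moment of smoothness (Theorem 4). Under the assumption of [2], the clipping is inactive once the accumulators are large enough.

## II. Related Work

### A. Sharpness-Aware Minimization.

Analyses of stochastic SAM with a shared sample typically assume a Lipschitz gradient for each sample [2]–[5]. Khanh et al. [6] view SAM as an inexact gradient method, and we adopt this view. Adly and Le [7] clip the perturbation, and Oikonomou and Loizou [8] treat $(L_0,L_1)$-smooth losses. The guarantees in these last two works concern exact gradients, where the dependence studied here does not arise.

### B. Adaptive Optimizer.

Ward et al. [9] analyze AdaGrad-Norm on non-convex problems through a surrogate step size that does not depend on the current sample. Faw et al. [10] and Wang et al. [11] allow affine noise variance. Attia and Koren [12] obtain logarithmic dependence on the initial accumulator under light-tailed noise. Our Lemma 4 extends the telescoping argument of [11] to gradients with sample-dependent errors.

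### C. Same-Sample Methods.

Same-sample stochastic extragradient is analyzed under sample-wise Lipschitz conditions in [15], [16]. The closest negative result is due to Yoon and Loizou [17]. They construct a monotone variational inequality with a Lipschitz mean operator, bounded variance and non-Lipschitz sample operators, on which same-sample extragradient fails. Our counterexample consists of gradient fields and also satisfies mean-square smoothness, indeed $d$-th moment smoothness. We also prove the matching positive result.

Two of our tools are classical: the chaining proof of Kolmogorov's continuity theorem [18], and the logarithmic cutoff which shows that a point has zero $d$-capacity [19]. Table I compares the results.

**Table I.** Guarantees under affine noise variance.

| Algorithm | Smoothness assumed | Average gradient norm |
|---|---|---|
| AdaGrad-Norm [11] | mean loss | $\tilde O(T^{-1/4})$ |
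| LightSAM-I [2] | every sample | $\tilde O(T^{-1/4})$ |
| LightSAM-II [2] | every sample, separable | $\tilde O(T^{-1/4})$ |
| LightSAM-I, II (Theorem 1) | $p$-th moment, $p>d$ | $\tilde O(T^{-1/4})$ |
| LightSAM-I, II (Theorem 2) | $p$-th moment, $p\le d$ | need not tend to $0$ |
| Clipped LightSAM (Theorem 4) | mean loss | $\tilde O(T^{-1/4})$ |

## III. Methodology

### A. Problem Setup

We minimize $f(x)=\mathbb E f(x,\xi)$ over $\mathbb R^d$, $d\ge2$, using independent samples $\xi_1,\xi_2,\dots$ and a deterministic initial point $x_1$.

**Notations.** The symbol $\|\cdot\|$ is the Euclidean or operator norm, and $y^{(l)}$ is the $l$-th coordinate of $y$. The coordinates are partitioned into $m$ blocks. We write $y_j$ for the $j$-th block and $\|y\|_*=\sum_j\|y_j\|$. The expectation given $\xi_1,\dots,\xi_{t-1}$ is $\mathbb E_t$, and $\Delta=f(x_1)-\inf f$.

**LightSAM Optimizer.** Let $\rho,\eta,\epsilon>0$ and $u_{0,j}=v_{0,j}=\epsilon^2$. The iteration is

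$$
s_t=\nabla f(x_t,\xi_t),\qquad u_{t,j}=u_{t-1,j}+\|s_{t,j}\|^2,\qquad w_{t,j}=x_{t,j}+\rho\frac{s_{t,j}}{\sqrt{u_{t,j}}},\tag{1}
$$

$$
g_t=\nabla f(w_t,\xi_t),\tag{2}
$$

$$
v_{t,j}=v_{t-1,j}+\|g_{t,j}\|^2,\qquad x_{t+1,j}=x_{t,j}-\eta\frac{g_{t,j}}{\sqrt{v_{t,j}}}.\tag{3}
$$

The case $m=1$ is LightSAM-I (AdaGrad-Norm) of [2]. The case $m=d$ is LightSAM-II (AdaGrad), for which $\|\cdot\|_*$ is the $l_1$ norm.

**Assumption 1** (Smooth mean loss). The function $f$ is bounded below and $\nabla f$ is $L$-Lipschitz. Each $f(\cdot,\xi)$ is continuously differentiable, and $\mathbb E\nabla f(x,\xi)=\nabla f(x)$.

**Assumption 2** (Affine noise variance). There are $D_0>0$ and $D_1\ge1$ such that
$$\mathbb E\|\nabla f(x,\xi)_j\|^2\le D_0+D_1\|\nabla f(x)_j\|^2\quad\text{for all }x,j.$$

**Assumption 3** ($p$-th moment smoothness). For the given $p\in[1,\infty]$ there is $L_p<\infty$ such that
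$$\big(\mathbb E\|\nabla f(x,\xi)-\nabla f(y,\xi)\|^p\big)^{1/p}\le L_p\|x-y\|\quad\text{for all }x,y,$$
with the essential supremum when $p=\infty$.

Our upper bounds use the following constants. Put $K_0=\epsilon+\sqrt{D_0}+D_1\eta L$. For $K\ge K_0$ and $\alpha\in[0,1/2]$, put

$$
\Lambda=1+\ln\frac{D_1T(K+\|\nabla f(x_1)\|)}{\epsilon},\qquad M=\frac\Delta\eta+mK\Lambda,
$$

$$
\mathcal R_T(K,\alpha)=\frac{D_0^{1/4}\sqrt{mM}}{T^{1/4}}+\frac{\sqrt{D_1}\,M}{T^{(1-\alpha)/2}}.
$$

**Technical Challenge.** Assumption 3 concerns points chosen before the sample is drawn. It cannot be applied to $(x_t,w_t)$, since $w_t$ depends on $\xi_t$. A counterexample faces the opposite difficulty. The sample loss must be irregular where it will be queried, but that location depends on $u_{t-1}$, which the sample loss cannot observe.

### B. Convergence When $p>d$

**Theorem 1.** *Let Assumptions 1–3 hold with $p>d$. Put $\kappa=p/(p-d)$, with $\kappa=1$ if $p=\infty$. There is an absolute constant $C$ such that, for all $\rho,\eta,\epsilon>0$ and $T\ge1$, LightSAM satisfies*
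$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_*\le C\,\mathcal R_T\big(K_0+\rho\kappa^2L_p,\ 1/p\big).
$$

**Corollary 1.** *Since $p>2$, both LightSAM-I and LightSAM-II converge at the rate $O(\sqrt{\ln T}/T^{1/4})$.*

**Remark 1.** This is the same order in $T$ as the explicit bounds of [2]. Those bounds contain powers of $1/\epsilon$, while here $1/\epsilon$ appears only in $\Lambda$. Theorem 1 also covers problems with $L_\infty=\infty$, such as LightSAM-I on least squares with standard Gaussian features.

**Remark 2.** For LightSAM-II, [2] assumes $|\partial_lf(x,\xi)-\partial_lf(y,\xi)|\le L|x^{(l)}-y^{(l)}|$ for all $x,y$. This forces each sample loss to be a sum of functions of one coordinate. Theorem 1 has no such restriction.

*Proof Sketch.* We regard LightSAM as AdaGrad with the error $e_t=g_t-s_t$. A ball of radius $r$ is covered by about $2^{kd}$ balls of radius $2^{-k}r$. The largest gradient increment at that scale is therefore of order $2^{kd/p}2^{-k}rL_p$, which is summable in $k$ exactly when $p>d$. This controls $e_t$ however $w_t$ depends on $\xi_t$ (Lemma 2). The accumulator $u_t$ makes $\sum_t\|w_t-x_t\|^2$ logarithmic, and AdaGrad tolerates errors of the resulting size (Lemma 4). The complete proof is in Appendix B. ∎

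### C. Divergence When $p\le d$

In the next two theorems the mean loss is
$$f(x)=\sqrt{1+\|x\|^2},\tag{4}$$
which is convex, $1$-smooth and $1$-Lipschitz. Let $\nu=(1,0,\dots,0)$.

**Theorem 2.** *Fix $d\ge2$, any block partition, any $\rho,\eta,\epsilon>0$ and any $\sigma\in(0,1]$. There are $C^\infty$ sample losses with mean (4) such that:*

1. *$\|\nabla f(x,\xi)\|\le8$ for all $x,\xi$.*
2. *Assumptions 1–3 hold with $L=D_1=1$, $D_0=\sigma^2$, $p=d$ and $L_d=1+\sigma$.*
3. *LightSAM started at the minimizer $x_1=0$ satisfies, on every sample path,*
$$x_t=\eta\sum_{\tau=1}^{t-1}\frac{\nu}{\sqrt{\epsilon^2+\tau}}.$$

*In particular, $f(x_t)\to\infty$ and $\|\nabla f(x_t)\|\to1$.*

Assumption 3 for $p=d$ implies it for all smaller $p$, so Theorems 1 and 2 give the threshold.

**Corollary 2.** *Fix $d\ge2$, $p\in[1,\infty]$ and $\rho,\eta,\epsilon>0$. The average expected gradient norm of LightSAM-I tends to zero on every problem satisfying Assumptions 1–3 if and only if $p>d$. The same holds for LightSAM-II.*

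**Remark 3.** Truncating the construction at time $T$ gives a finite sum with the same constants and the same first $T$ iterates. Thus, for $p\le d$, finite sums admit no convergence rate independent of the number of terms.

*Proof Sketch.* A small noise spreads $w_t$ over a fine finite grid. Each sample carries a narrow spike that sets its gradient to $-\nu$ at its own perturbed point. The Hessian of a spike can have arbitrarily small $L^d$ norm (Lemma 3), so the spikes barely affect $L_d$.

Since the earlier grids are finite, $u_{t-1}$ has finitely many possible values, and we place one spike for each. We make the spikes narrow enough to pay for their number, and only then choose the new grid. Finally, the mean of the spikes is cancelled by samples that are perturbed into the opposite half-space. The complete proof is in Appendix C. ∎

### D. A Robust Failure in High Dimension

The problem in Theorem 2 depends on the hyper-parameters and the initial point. When the dimension is large compared with the number of iterations, this dependence can be removed.

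**Theorem 3.** *For each $d$, let $q:\mathbb R^d\to\mathbb R$ be smooth and supported in $\{\|x\|\le2\}$, with $|q|$, $\|\nabla q\|$ and $\|\nabla^2q\|$ bounded independently of $d$. There are finite-sum problems with mean (4), depending only on $d$ and $q$, with the following properties as $d\to\infty$.*

1. *The gradient variance is at most $1+o(1)$, and $L_p\le1+o(1)$ for every fixed $p<\infty$.*
2. *Fix any $\rho,\eta,\epsilon>0$ and any batch size $b$. If $\|x_1\|=O(1)$, $T\to\infty$ and $T=o(d/\ln^2d)$, then LightSAM-I satisfies*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla(f+q)(x_t)\|\to0.$$

*If $q(x)=x^{(1)}$ on the unit ball, then $\liminf\frac1T\sum_{t\le T}\mathbb E\|\nabla f(x_t)\|\ge1/\sqrt2$.*

*Proof Sketch.* Each sample has a random direction $\zeta$, and contains the term $q$ behind a gate that opens when $\langle\zeta,x\rangle$ exceeds about $\ln d/\sqrt d$. At a point chosen independently of $\zeta$, the gate is closed with overwhelming probability. The perturbation moves along $\zeta$ and opens it. The complete proof is in Appendix D. ∎

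### E. Clipped LightSAM

Both failures are visible to the algorithm, since $\|g_t-s_t\|$ is much larger than $\|w_t-x_t\|$. They can therefore be prevented without extra gradient evaluations.

> **Algorithm 1: Clipped LightSAM**
>
> **Require:** $x_1$ and $\rho,\eta,\epsilon,\lambda>0$. For $t=1,2,\dots$:
>
> 1. Compute $s_t,u_t,w_t$ by (1).
> 2. Set $\tilde e_t=\nabla f(w_t,\xi_t)-s_t$ and $N_t=\big(\sum_j\|\tilde e_{t,j}\|^2/\sqrt{v_{t-1,j}}\big)^{1/2}$.
> 3. Set $g_t=s_t+\min\{1,\lambda\|w_t-x_t\|/N_t\}\,\tilde e_t$, with $g_t=s_t$ if $N_t=0$.
> 4. Compute $v_t,x_{t+1}$ by (3).

**Theorem 4.** *Under Assumptions 1 and 2 alone, for all $\rho,\eta,\epsilon,\lambda>0$, Algorithm 1 satisfies*
$$
\frac1T\sum_{t=1}^T\mathbb E\|\nabla f(x_t)\|_*\le C\,\mathcal R_T\big(K_0+\lambda^2\rho^2,\ 0\big)=O\Big(\frac{\sqrt{\ln T}}{T^{1/4}}\Big),
$$
*where $C$ is an absolute constant.*

The proof is in Appendix B.

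**Remark 4.** If every sample is $L_\infty$-smooth, then $N_t\le L_\infty\|w_t-x_t\|/\min_jv_{t-1,j}^{1/4}$. Once $\min_jv_{t-1,j}\ge(L_\infty/\lambda)^4$, every later step of Algorithm 1 is exactly a LightSAM step.

**Discussion.** AdaGrad-Norm converges on the problems of Theorems 2 and 3 at a dimension-free rate, by Lemma 4 with $e_t=0$. The failures are therefore caused by the perturbation. They are worst-case constructions, and we do not claim that they occur in a particular network. We do not treat the Adam version of LightSAM, and we have not tested Algorithm 1 experimentally.

## IV. Conclusion

We have shown that the AdaGrad-type versions of LightSAM are guaranteed to converge under $p$-th moment smoothness exactly when $p>d$. The sample-wise assumption of [2] can thus be weakened, but not to any finite moment that is independent of the model size. With one clipping step, the method is parameter-agnostic when only the mean loss is smooth.

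## Appendix A. Useful Inequalities

**Lemma 1** (standard; see [9], [11]). *If $0<c_0\le c_1\le\dots\le c_T$, then $\sum_t(c_t-c_{t-1})/c_t\le\ln(c_T/c_0)$. Also $\sum_t(c_t-c_{t-1})/\sqrt{c_t}\le2\sqrt{c_T}$, and this remains true when $c_0=0<c_1$.*

*Proof.* Compare the sums with the integrals of $1/c$ and $1/\sqrt c$. ∎

**Lemma 2.** *Let Assumptions 1 and 3 hold with $p>d\ge2$. Fix $x$, and let $\omega=\omega(\xi)$ be any random vector with $\|\omega\|\le R$. Put $\bar r^2=\mathbb E\|\omega\|^2$ and $e=\nabla f(x+\omega,\xi)-\nabla f(x,\xi)$. Then*
$$
\mathbb E\|e\|\le54\kappa^2L_p\bar r,\qquad \mathbb E\|e\|^2\le324\kappa^2L_p^2R^2\,(\bar r^2/R^2)^{1-2/p}.
$$

*Proof.* The cases $p=\infty$ and $\bar r=0$ are immediate. Otherwise, put
$$\Omega(r)=\sup_{\|y-x\|\le r}\|\nabla f(y,\xi)-\nabla f(x,\xi)\|.$$
Let $\mathcal N_0=\{x\}$. For $k\ge1$, let $\mathcal N_k$ be a $2^{-k}r$-net of this ball with at most $(3\cdot2^k)^d$ points. Join each point of $\mathcal N_k$ to a point of $\mathcal N_{k-1}$ within distance $2^{1-k}r$. By continuity, $\Omega(r)$ is at most the sum over $k$ of the largest gradient increment along a link of level $k$. Bounding the $p$-th power of each maximum by the sum of the $p$-th powers gives
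$$
\|\Omega(r)\|_{L^p}\le\sum_{k\ge1}(3\cdot2^k)^{d/p}\,2^{1-k}rL_p\le\frac{6rL_p}{2^{1/\kappa}-1}\le9\kappa L_pr.\tag{5}
$$

For the first claim, split according to the dyadic size of $\|\omega\|/\bar r$. By (5) and the inequalities of Hölder and Markov,
$$
\begin{aligned}
\mathbb E\|e\|&\le\mathbb E\,\Omega(\bar r)+\sum_{k\ge0}\|\Omega(2^{k+1}\bar r)\|_{L^p}\,\mathbb P(\|\omega\|>2^k\bar r)^{1-1/p}\\
&\le9\kappa L_p\bar r\Big(1+2\sum_{k\ge0}2^{-k(1-2/p)}\Big).
\end{aligned}
$$
Since $1-2/p\ge1/\kappa$, the last bracket is at most $3+2\kappa/\ln2\le6\kappa$.

For the second claim, put $\pi_k=\mathbb P(2^{-k-1}R<\|\omega\|\le2^{-k}R)$ for $k\ge0$. Then $\sum_k4^{-k}\pi_k\le4\bar r^2/R^2$. Applying Hölder's inequality to each expectation and then to the sum, we obtain
$$
\mathbb E\|e\|^2\le81\kappa^2L_p^2R^2\sum_{k\ge0}4^{-k}\pi_k^{1-2/p}\le81\kappa^2L_p^2R^2\Big(\frac43\Big)^{2/p}\Big(\frac{4\bar r^2}{R^2}\Big)^{1-2/p}.
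$$
This implies the claim. ∎

For a twice differentiable function $F$, write $|F|_x=\|\nabla F(x)\|+\|\nabla^2F(x)\|$.

**Lemma 3.** *Let $d\ge2$. For $n\ge2$ and $c\in\mathbb R^d$, there is a $C^\infty$ function $B_n(\cdot;c)$, linear in $c$ and supported in $\{\|y\|\le\exp(-n)\}$, such that $\nabla B_n(0;c)=c$ and $\|\nabla B_n(y;c)\|\le2\|c\|$. Moreover, $H_n(y)=\max_{\|c\|\le1}|B_n(\cdot;c)|_y$ is continuous and*
$$\int_{\mathbb R^d}H_n(y)^d\,dy\to0\quad\text{as }n\to\infty.$$

*Proof.* Fix a smooth $\phi$ that equals $0$ on $(-\infty,1]$ and $1$ on $[2,\infty)$, with $0\le\phi'\le2$. Put
$$\Phi(y)=\phi\big(-n^{-1}\ln\|y\|\big),\qquad\Phi(0)=1,\qquad B_n(y;c)=\langle c,y\rangle\Phi(y).$$
The derivatives of $\Phi$ vanish outside the annulus $\exp(-2n)\le\|y\|\le\exp(-n)$. On this annulus, $\|\nabla\Phi\|\le2/(n\|y\|)$ and $\|\nabla^2\Phi\|\le C/(n\|y\|^2)$.

Hence $\|\nabla B_n\|\le(1+2/n)\|c\|$ everywhere. Also $\|\nabla^2B_n\|\le C\|c\|/(n\|y\|)$ on the annulus, and $\nabla^2B_n=0$ elsewhere. In polar coordinates,
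$$
\int H_n^d\le C_d\Big(\exp(-nd)+n^{-d}\int_{\exp(-2n)}^{\exp(-n)}\frac{dr}r\Big)=C_d\big(\exp(-nd)+n^{1-d}\big)\to0.\qquad∎
$$

## Appendix B. Proof of Theorems 1 and 4

**Lemma 4.** *Let Assumptions 1 and 2 hold, and let $K\ge K_0$. Run (1) and (3) with $g_t=s_t+e_t$, where $e_t$ is any integrable function of $\xi_1,\dots,\xi_t$. Then*
$$\sum_{t=1}^T\mathbb E\|w_t-x_t\|^2\le3m\rho^2\Lambda.\tag{6}$$
*Further, put $a_{t,j}=\sqrt{v_{t-1,j}+K^2}$ and*
$$
A=\mathbb E\sum_ja_{T+1,j},\qquad Q=\mathbb E\sum_{t,j}\frac{(\mathbb E_t\|e_{t,j}\|)^2}{a_{t,j}},\qquad V=\mathbb E\sum_j\Big(\sum_t\|e_{t,j}\|^2\Big)^{1/2},
$$
*where $t$ runs over $1,\dots,T$. Suppose that, for some $c>0$ and $\alpha\in[0,1/2]$,*
$$Q\le c\,mK\Lambda,\qquad V\le A/2+c\,mK\Lambda T^\alpha.\tag{7}$$
*Then $\frac1T\sum_t\mathbb E\|\nabla f(x_t)\|_*\le C\,\mathcal R_T(K,\alpha)$, where $C$ depends only on $c$.*

*Proof.* Put $\bar K=K+\|\nabla f(x_1)\|$. Each update has length at most $\eta\sqrt m$, so
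$$\|\nabla f(x_t)\|\le\sqrt m\,T\bar K\qquad(t\le T).\tag{8}$$
In particular, $s_t$ is square integrable and $A<\infty$. By Assumption 2,
$$\frac1m\sum_j\mathbb Eu_{T,j}\le\epsilon^2+D_0T+D_1T^3\bar K^2\le\epsilon^2\exp(3\Lambda).$$
Lemma 1 and Jensen's inequality now give (6).

For the second statement, define
$$
G_{t,j}=\|\nabla f(x_t)_j\|,\qquad\theta_{t,j}=\frac{\|g_{t,j}\|^2}{v_{t,j}},\qquad\delta_{t,j}=\frac1{a_{t,j}}-\frac1{a_{t+1,j}},
$$
$$
S=\mathbb E\sum_{t,j}\frac{G_{t,j}^2}{a_{t,j}},\qquad\Theta=\mathbb E\sum_{t,j}\theta_{t,j},\qquad Y=\mathbb E\sum_j\Big(\sum_tG_{t,j}^2\Big)^{1/2}.
$$

*Step 1: bounding $S$.* The $L$-smoothness of $f$ and $\eta L\le K$ give
$$
\frac{f(x_{t+1})-f(x_t)}\eta\le\sum_j\Big(-\frac{\langle\nabla f(x_t)_j,g_{t,j}\rangle}{\sqrt{v_{t,j}}}+\frac K2\theta_{t,j}\Big).\tag{9}
$$
Fix a block, suppress its index, and write $\nabla_t=\nabla f(x_t)_j$. We decompose
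$$
-\frac{\langle\nabla_t,g_t\rangle}{\sqrt{v_t}}=\underbrace{-\frac{\langle\nabla_t,s_t\rangle}{a_t}}_{T_1}+\underbrace{\delta_t\langle\nabla_t,s_t\rangle}_{T_2}\ \underbrace{-\frac{\langle\nabla_t,e_t\rangle}{a_{t+1}}}_{T_3}\ \underbrace{-\langle\nabla_t,g_t\rangle\Big(\frac1{\sqrt{v_t}}-\frac1{a_{t+1}}\Big)}_{T_4}.
$$
Since $a_t$ is determined by the past, $\mathbb E_tT_1=-G_t^2/a_t$. We have $\delta_t^2\le\delta_t/a_t$, $a_{t+1}\ge a_t\ge K$ and $0\le a_{t+1}-\sqrt{v_t}\le K$. The Cauchy–Schwarz inequality and $xy\le x^2/8+2y^2$ therefore give
$$
\begin{aligned}
\mathbb E_tT_2&\le G_t\sqrt{(K^2+D_1G_t^2)\,\mathbb E_t\delta_t/a_t}\le\frac{G_t^2}{8a_t}+2(K^2+D_1G_t^2)\,\mathbb E_t\delta_t,\\
\mathbb E_tT_3&\le\frac{G_t\,\mathbb E_t\|e_t\|}{a_t}\le\frac{G_t^2}{8a_t}+\frac{2(\mathbb E_t\|e_t\|)^2}{a_t},\\
T_4&\le\frac{G_tK\sqrt{\theta_t}}{a_t}\le\frac{G_t^2}{8a_t}+2K\theta_t.
\end{aligned}
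$$
Here $\sum_tK^2\delta_t\le K$. Summation by parts and $G_t^2-G_{t-1}^2\le2G_t(G_t-G_{t-1})$ yield
$$
\sum_tG_t^2\delta_t\le\frac{G_1^2}K+\sum_{t=2}^T\frac{G_t^2-G_{t-1}^2}{a_t}\le\frac{G_1^2}K+\sum_{t=2}^T\Big(\frac{G_t^2}{16D_1a_t}+\frac{16D_1(G_t-G_{t-1})^2}K\Big).
$$
Now sum over blocks. We have $\sum_j(G_{t,j}-G_{t-1,j})^2\le\eta^2L^2\sum_j\theta_{t-1,j}$, $\|\nabla f(x_1)\|^2\le2L\Delta$ and $D_1\eta L\le K$. Hence
$$2D_1\,\mathbb E\sum_{t,j}G_{t,j}^2\delta_{t,j}\le\frac{4\Delta}\eta+\frac S8+32K\Theta.$$
Substituting these bounds into (9), summing over $t$ and rearranging, we obtain
$$S\le10\Delta/\eta+4mK+69K\Theta+4Q.\tag{10}$$

*Step 2: bounding $A$ and $\Theta$.* In a fixed block, let $P_t=\sum_{\tau\le t}(D_0+D_1G_\tau^2)$, which is determined by $\xi_1,\dots,\xi_{t-1}$. Assumption 2 and Lemma 1 give $\mathbb E\sum_t\|s_t\|^2/\sqrt{P_t}\le2\,\mathbb E\sqrt{P_T}$. Thus, by Cauchy–Schwarz,
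$$
\mathbb E\Big(\sum_t\|s_t\|^2\Big)^{1/2}\le\mathbb E\Big[P_T^{1/4}\Big(\sum_t\frac{\|s_t\|^2}{\sqrt{P_t}}\Big)^{1/2}\Big]\le\sqrt2\,\mathbb E\sqrt{P_T}.
$$
The triangle inequality then gives $A\le2mK+m\sqrt{2D_0T}+\sqrt{2D_1}\,Y+V$. By (7),
$$A\le C\big(m\sqrt{D_0T}+\sqrt{D_1}\,Y+mK\Lambda T^\alpha\big).\tag{11}$$
By (8), $Y\le mT^{3/2}\bar K$, so $A/(m\epsilon)\le C\Lambda\exp(2\Lambda)$. Lemma 1, Jensen's inequality and $\Lambda\ge1$ give
$$\Theta\le2m\ln\frac A{m\epsilon}\le Cm\Lambda.$$
Consequently, (10) and (7) imply $S\le CM$.

*Step 3: bounding $Y$.* Since $a_{t,j}\le a_{T+1,j}$, Cauchy–Schwarz gives $Y^2\le SA$. Combining this with (11),
$$Y^2\le CM\big(m\sqrt{D_0T}+\sqrt{D_1}\,Y+MT^\alpha\big).$$
Solving this inequality gives $Y\le C\sqrt T\,\mathcal R_T(K,\alpha)$. Finally, $\sum_t\mathbb E\|\nabla f(x_t)\|_*\le\sqrt T\,Y$. ∎

**Proof of Theorem 1.** Take $K=K_0+\rho\kappa^2L_p$ and $e_t=\nabla f(w_t,\xi_t)-s_t$. Conditionally on the past, apply Lemma 2 with $x=x_t$, $\omega=w_t-x_t$ and $R=\rho\sqrt m$. Writing $\gamma_t=\mathbb E_t\|w_t-x_t\|^2/(m\rho^2)\le1$, we get
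$$(\mathbb E_t\|e_t\|)^2\le CmK^2\gamma_t,\qquad\mathbb E_t\|e_t\|^2\le CmK^2\gamma_t^{1-2/p}.$$
In particular, $e_t$ is integrable, and (6) gives $\sum_t\mathbb E\gamma_t\le3\Lambda$.

By Minkowski's inequality, $\sum_j(\mathbb E_t\|e_{t,j}\|)^2\le(\mathbb E_t\|e_t\|)^2$. Since $a_{t,j}\ge K$, it follows that $Q\le CmK\Lambda$. By Cauchy–Schwarz and concavity,
$$V^2\le m\sum_t\mathbb E\|e_t\|^2\le Cm^2K^2\,T^{2/p}(3\Lambda)^{1-2/p}.$$
Thus (7) holds with $\alpha=1/p$ and an absolute constant $c$, and Lemma 4 applies. ∎

**Proof of Theorem 4.** Take $K=K_0+\lambda^2\rho^2$ and $e_t=g_t-s_t$. The clipping ensures
$$\sum_j\frac{\|e_{t,j}\|^2}{\sqrt{v_{t-1,j}}}\le\lambda^2\|w_t-x_t\|^2\le m\lambda^2\rho^2.$$
By induction, $\mathbb Ev_{t,j}<\infty$, so $e_t$ is integrable. By (6),
$$Q':=\mathbb E\sum_{t,j}\frac{\|e_{t,j}\|^2}{a_{t,j}}\le3mK\Lambda.$$
Jensen's inequality gives $Q\le Q'$. Moreover,
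$$\Big(\sum_t\|e_{t,j}\|^2\Big)^{1/2}\le\Big(a_{T+1,j}\sum_t\frac{\|e_{t,j}\|^2}{a_{t,j}}\Big)^{1/2}\le\frac{a_{T+1,j}}2+\frac12\sum_t\frac{\|e_{t,j}\|^2}{a_{t,j}},$$
so $V\le A/2+Q'/2$. Thus (7) holds with $c=3$ and $\alpha=0$. ∎

## Appendix C. Proof of Theorem 2

Let $y_t=\eta\sum_{\tau=1}^{t-1}(\epsilon^2+\tau)^{-1/2}\nu$. These points are distinct and tend to infinity. Choose smooth cutoffs $\chi_t$ with pairwise disjoint supports, such that $\chi_t=1$ near $y_t$ and $\chi_t$ is supported within distance $1$ of $y_t$.

Let $Z=[1,2]^d\cup[-2,-1]^d$. For $z\in Z$, let $\operatorname{sgn}z$ be the common sign of its coordinates. For $u\in[\epsilon^2,\infty)^m$, define
$$\Psi_u(s)_j=\frac{\rho s_j}{\sqrt{u_j+\|s_j\|^2}}.$$
The map $\Psi_u$ is a diffeomorphism from $\mathbb R^d$ onto a product of open balls, and (1) reads $w_t=x_t+\Psi_{u_{t-1}}(s_t)$.

*Step 1: choosing the scales.* Start from $\ell_1=1$ and $U_0=\{(\epsilon^2,\dots,\epsilon^2)\}$. Given $\ell_t>0$ and a finite set $U_{t-1}\subset[\epsilon^2,\infty)^m$, make the following three choices in order.

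**(a) The noise amplitude.** For $\sigma_t>0$, put
$$
J_t(x;z)=\sigma_t\langle z,x-y_t\rangle\chi_t(x),\qquad\hat s_t(z)=\nabla f(y_t)+\sigma_tz,\qquad W_t(u,z)=y_t+\Psi_u(\hat s_t(z)).
$$
Choose $\sigma_t$ so small that, for all $x\in\mathbb R^d$ and $z\in Z$:

- $|J_t(\cdot;z)|_x\le\sigma/2$;
- no coordinate of $\hat s_t(z)$ is zero;
- $2\rho\sigma_t/\epsilon<\ell_t$.

Both $y_t$ and $\nabla f(y_t)$ are multiples of $\nu$. Therefore the second coordinate of $W_t(u,z)$ has the sign of $z$ and absolute value less than $\ell_t$. By compactness, there is $\ell_{t+1}\in(0,\ell_t)$ such that, for all $u\in U_{t-1}$ and $z\in Z$,
$$W_t(u,z)\in\Sigma_t^{\operatorname{sgn}z},\qquad\text{where }\ \Sigma_t^\pm=\{x:\ell_{t+1}<\pm x^{(2)}<\ell_t\}.$$
The open slabs $\Sigma_t^\pm$, $t\ge1$, are pairwise disjoint and contain none of the points $y_\tau$.

**(b) The spike width.** For fixed $z$, the points $W_t(u,z)$, $u\in U_{t-1}$, are distinct, because no block of $\hat s_t(z)$ vanishes. By compactness, their distances from each other and from the boundary of the slab are bounded below uniformly in $z$. Choose $n_t$ so large that, for every $z$, the closed balls of radius $\exp(-n_t)$ around these points are disjoint and lie in $\Sigma_t^{\operatorname{sgn}z}$.

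If $z$ is uniform on $Z$, then each $W_t(u,z)$ has a bounded density. By Lemma 3, we can increase $n_t$ until
$$\sup_x\ \mathbb E_z\sum_{u\in U_{t-1}}H_{n_t}\big(x-W_t(u,z)\big)^d<(\sigma/18)^d.\tag{12}$$

**(c) The grid.** The sum in (12) is uniformly continuous in $z$, uniformly in $x$, since $H_{n_t}$ is continuous with compact support. Divide $Z$ into congruent cubes and let $Z_t=-Z_t$ be the set of their centers. Choose the cubes so small that (12) also holds when $z$ is uniform on $Z_t$. Finally, define the finite set
$$U_t=\big\{(u_j+\|\hat s_t(z)_j\|^2)_{j\le m}:\ u\in U_{t-1},\ z\in Z_t\big\}.$$

*Step 2: the sample losses.* A single sample is a sequence $\xi=(z_1,z_2,\dots)$, whose entries are independent and uniform on $Z_1,Z_2,\dots$. Define
$$
\begin{aligned}
f^0(x,\xi)&=f(x)+\sum_tJ_t(x;z_t),\\
c_t(u,\xi)&=-\nu-\nabla f^0\big(W_t(u,z_t),\xi\big),\\
\Gamma_t(x,\xi)&=\sum_{u\in U_{t-1}}B_{n_t}\big(x-W_t(u,z_t);\,c_t(u,\xi)\big),\\
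\bar\Gamma_t^\pm(x)&=\mathbb E\big[\Gamma_t(x,\xi)\mid\operatorname{sgn}z_t=\pm\big],
\end{aligned}
$$
and
$$f(x,\xi)=f^0(x,\xi)+\sum_t\Big(\Gamma_t(x,\xi)-\bar\Gamma_t^{-\operatorname{sgn}z_t}(x)\Big).\tag{13}$$

The terms with index $t$ are supported within distance $\rho\sqrt m+1$ of $y_t$, so all sums are locally finite. It follows that $\Gamma_t$ depends on finitely many entries of $\xi$, and that $\bar\Gamma_t^\pm$ is a finite average. Hence every sample loss is $C^\infty$, and expectation commutes with differentiation.

Since $Z_t=-Z_t$, we have $\mathbb EJ_t=0$ and
$$\mathbb E\Gamma_t=\tfrac12(\bar\Gamma_t^++\bar\Gamma_t^-)=\mathbb E\bar\Gamma_t^{-\operatorname{sgn}z_t}.$$
Thus the mean of (13) is $f$.

*Step 3: the assumptions.* The $J_t$ have disjoint supports, so $|f^0(\cdot,\xi)-f|_x\le\sigma/2$ and $\|c_t(u,\xi)\|\le3$. The spikes in $\Gamma_t$ have disjoint supports by (b). Hence $\|\nabla\Gamma_t\|\le6$ and $\|\nabla\bar\Gamma_t^\pm\|\le6$.

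The function $\Gamma_t$ is supported in $\Sigma_t^{\operatorname{sgn}z_t}$, and $\bar\Gamma_t^\pm$ is supported in $\Sigma_t^\pm$. All terms in the last sum of (13) therefore have disjoint supports. This gives $\|\nabla f(x,\xi)\|\le1+\frac12+6<8$, which is claim 1.

By (12) and the disjointness of the spikes,
$$\big(\mathbb E|\Gamma_t(\cdot,\xi)|_x^d\big)^{1/d}\le\sigma/6,\qquad|\bar\Gamma_t^\pm|_x\le2\,\mathbb E|\Gamma_t(\cdot,\xi)|_x\le\sigma/3.$$
A given point $x$ lies in at most one slab. Therefore
$$\big(\mathbb E|f(\cdot,\xi)-f|_x^d\big)^{1/d}\le\frac\sigma2+\frac\sigma6+\frac\sigma3=\sigma\qquad\text{for every }x.\tag{14}$$
Since $d\ge2$, the gradient part of (14) bounds the variance by $\sigma^2$, which gives Assumption 2. Integrating the Hessian along the segment from $x$ to $y$ and applying Minkowski's inequality gives Assumption 3 with $L_d=1+\sigma$. This is claim 2.

*Step 4: the trajectory.* We show by induction that $x_t=y_t$, $u_{t-1}\in U_{t-1}$, and $g_\tau=-\nu$ for all $\tau<t$. This holds for $t=1$. Suppose that it holds at time $t$, and let $\xi=(z_1,z_2,\dots)$ be the sample drawn at that time.

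The point $y_t$ lies in no slab, and $\chi_t=1$ near it. Hence $s_t=\hat s_t(z_t)$, $u_t\in U_t$ and $w_t=W_t(u_{t-1},z_t)$.

The point $w_t$ lies in $\Sigma_t^{\operatorname{sgn}z_t}$, where the only term of the last sum in (13) is $\Gamma_t$. It is the center of the spike with index $u_{t-1}$, and it lies outside the other spikes. Thus
$$g_t=\nabla f^0(w_t,\xi)+c_t(u_{t-1},\xi)=-\nu.$$
The block containing the first coordinate now has $v_{t,j}=\epsilon^2+t$, so (3) gives $x_{t+1}=y_{t+1}$. This proves claim 3. ∎

For Remark 3, keep only the indices $t\le T$ throughout Step 2. The sample is then uniform on the finite set $Z_1\times\dots\times Z_T$. Step 3 is unchanged, and Step 4 holds for $t\le T$.

## Appendix D. Proof of Theorem 3

Let $r=\ln d/\sqrt d$, and let $\zeta$ be uniform on $\{\pm d^{-1/2}\}^d$. Fix a smooth odd function $\psi$ that equals $0$ on $[0,1]$ and $1$ on $[2,\infty)$. Define
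$$f(x,\zeta)=f(x)+\langle\zeta,x\rangle+\psi\big(\langle\zeta,x\rangle/r\big)\,q(x).\tag{15}$$
Both added terms are odd in $\zeta$, so the mean is $f$. We use Hoeffding's inequality in the form
$$\mathbb P\big(|\langle\zeta,y\rangle|\ge\tau\big)\le2\exp\big(-d\tau^2/(2\|y\|^2)\big).\tag{16}$$

*Step 1: the assumptions.* The gradient and Hessian of the last term in (15) have norm $O(r^{-2})=O(d)$. They vanish unless $\|x\|\le2$ and $|\langle\zeta,x\rangle|\ge r$. By (16), for fixed $x$ this event has probability at most $2\exp(-\ln^2d/8)$. Their $L^p$ norms therefore tend to zero for each fixed $p$, uniformly in $x$. Since $\|\zeta\|=1$, the variance is at most $1+o(1)$. Integrating the Hessian along segments gives $L_p\le1+o(1)$. This is claim 1.

*Step 2: a virtual sequence.* Let $h=f+q$, and let $\bar\zeta_t$ be the average of the $b$ independent directions in the $t$-th batch. Define $x'_t,w'_t,u'_t,v'_t$ by the LightSAM-I recursions with $x'_1=x_1$ and
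$$s'_t=\nabla f(x'_t)+\bar\zeta_t,\qquad g'_t=\nabla h(w'_t)+\bar\zeta_t.$$
Then $\|s'_t\|\le2$, so $u'_t\le\epsilon^2+4T$ for $t\le T$.

Let $\mathcal E$ be the event that, for every $t\le T$ and every $\zeta$ in the $t$-th batch:

- $\langle\zeta,s'_t\rangle\ge1/(2b)$;
- either $\|x'_t\|>2+\rho$ or $|\langle\zeta,x'_t\rangle|<r$.

The vectors $x'_t$ and $s'_t-\zeta/b$ are independent of $\zeta$, and the latter has norm at most $2$. By (16) and a union bound,
$$
\mathbb P(\mathcal E^c)\le2bT\Big[\exp\Big(-\frac d{32b^2}\Big)+\exp\Big(-\frac{\ln^2d}{2(2+\rho)^2}\Big)\Big]\to0.
$$

We claim that, for large $d$, the true and virtual sequences coincide on $\mathcal E$ up to time $T$. Suppose that their states agree at the start of iteration $t$. If $\|x'_t\|>2+\rho$, then $q$ vanishes near both $x'_t$ and $w'_t$, so the two updates agree.

Otherwise, each gate $\psi(\langle\zeta,\cdot\rangle/r)$ in the batch vanishes near $x'_t$. Hence $s_t=s'_t$ and $w_t=w'_t$. Since $Tr^2\to0$, each $\zeta$ in the batch satisfies
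$$\langle\zeta,w'_t\rangle\ge\frac{\rho}{2b\sqrt{\epsilon^2+4T}}-r>2r$$
for large $d$. Every gate thus equals $1$ near $w'_t$, and $g_t=g'_t$. This proves the claim.

*Step 3: convergence of the virtual sequence.* The function $h$ is $L'$-smooth with $L'=O(1)$, and $h(x_1)-\inf h=O(1)$. Write
$$g'_t=\big(\nabla h(x'_t)+\bar\zeta_t\big)+e_t,\qquad e_t=\nabla h(w'_t)-\nabla h(x'_t).$$
We apply Lemma 4 to the sample losses $h(x)+\langle\bar\zeta_t,x\rangle$, with $m=D_0=D_1=1$, $L=L'$ and $K=K_0+\rho L'$. By Lemma 1, on every sample path,
$$\sum_t\|e_t\|^2\le(\rho L')^2\ln(1+4T/\epsilon^2)\le2K^2\Lambda.$$
Hence (7) holds with $c=2$ and $\alpha=0$, and $\frac1T\sum_t\mathbb E\|\nabla h(x'_t)\|\to0$. Since $\nabla h$ is uniformly bounded and $\mathbb P(\mathcal E^c)\to0$, the same holds for $x_t$. This is claim 2.

Finally, suppose that $q(x)=x^{(1)}$ on the unit ball. An admissible choice is $q(x)=x^{(1)}\chi(\|x\|^2)$, where $\chi$ is a fixed smooth function equal to $1$ on $[0,1]$ and $0$ on $[4,\infty)$. For $\|x\|<1$ we have $\nabla h(x)-\nabla f(x)=\nu$, and for $\|x\|\ge1$ we have $\|\nabla f(x)\|\ge1/\sqrt2$. Thus $\|\nabla f\|+\|\nabla h\|\ge1/\sqrt2$ everywhere, and the last assertion follows from claim 2. ∎
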